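# BILEVEL PROGRAMMING: THE MULTIPLIERS AT WHICH S-STATIONARITY FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feasible point of a bilevel program is S-stationary if the S-stationarity conditions of the Karush-Kuhn-Tucker reformulation hold for at least one lower level multiplier. The set of the remaining multipliers is investigated for smooth problems with a convex lower level. Almost every affine perturbation of such a problem is shown to satisfy explicit regularity conditions. Under these conditions, Slater's condition and compactness of the level sets, a Morse theory is obtained in all dimensions and without uniqueness of the multipliers: passing an S-stationary point attaches to the level set the cone over an iterated suspension of the set in question. Up to homotopy, every finite simplicial complex of dimension $d$ occurs as this set at a strongly stable point of a problem with a linear lower level and $2d+2$ leader variables. Hence such points have no Morse index in general. With twelve leader variables and arbitrarily many follower variables, it is undecidable whether they change the homotopy type of the level set.

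**Key words:** *bilevel programming, S-stationarity, strong stability, nonunique multipliers, Morse theory*

**Mathematics Subject Classification:** *90C30, 90C31, 91A65, 58E05*

## 1 Introduction

In a bilevel program, a leader chooses $x\in\mathbb R^n$ and a follower answers with a solution $y\in\mathbb R^m$ of a problem depending on $x$. With $z=(x,y)$, the optimistic model is

$$\min F(z)\quad\text{s.t.}\quad z\in M:=\{(x,y):\ G(x)\le 0,\ y\in\operatorname*{Argmin}_{y'}\{f(x,y'):g(x,y')\le0\}\}.\tag{1.1}$$

The functions $F$, $f$, $G=(G_1,\dots,G_k)$ and $g=(g_1,\dots,g_p)$ are of class $C^\infty$, and $f(x,\cdot)$, $g_i(x,\cdot)$ are convex for all $x$. Put $\mathcal L(z,\lambda)=\nabla_yf(z)+\nabla_yg(z)^\top\lambda$ and

$$\Lambda(z)=\{\lambda\ge0:\ \mathcal L(z,\lambda)=0,\ \lambda^\top g(z)=0\}.$$

The Karush-Kuhn-Tucker (KKT) reformulation of (1.1) is

$$\min F(z)\quad\text{s.t.}\quad (z,\lambda)\in\Sigma:=\{(z,\lambda):\ G(x)\le0,\ g(z)\le0,\ \lambda\in\Lambda(z)\}.\tag{1.2}$$

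Dempe and Franke [6] call $z$ S-stationary if $(z,\lambda)$ is S-stationary for (1.2) for *some* $\lambda\in\Lambda(z)$, and they study the strong stability of such points. Local optimality in (1.1), on the other hand, involves *all* multipliers [5]. Between the two quantifiers lies the set

$$\Lambda^-(z):=\{\lambda\in\Lambda(z):\ (z,\lambda)\text{ is not S-stationary}\}.$$

We ask which shapes this set can have at an S-stationary point, and what its shape says about (1.1).

The answer concerns the level sets $M^c=\{z\in M:F(z)\le c\}$. It uses two assumptions.

* **(A1)** For each $(x,y)\in M$ there is $y'$ with $g(x,y')<0$.
* **(A2)** All sets $M^c$ are compact.

We introduce regularity conditions which hold after almost every affine perturbation of the data (Theorem 3.2). For a regular problem with (A1) and (A2), passing an S-stationary point $z$ attaches to the level set the cone over

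$$S^{q-1}*\Lambda^-(z)$$

up to homotopy, where $q$ is the index of a Hessian (Theorem 4.3). If the multiplier is unique, this cone is the usual $q$-cell. In general, $\Lambda^-(z)$ can have the homotopy type of any finite complex, and this persists under $C^2$-perturbations (Theorems 5.1 and 5.2).

The closest earlier result is the critical point theory of Jongen, Rückmann and Shikhman [13] for programs with complementarity constraints. There, sign conditions on multipliers identify the topologically relevant points, and each of them attaches one cell. That theory needs nondegenerate stationary points, which cannot be achieved in (1.2) by perturbing the bilevel data. This obstacle was described by Allende and Still [2]. The generic validity of MPEC-LICQ and the distinction of two cases in Section 3 go back to their analysis of local minimizers. Jongen and Shikhman [14] determined the generic structure of bilevel programs for $n=1$, without convexity. For $n=1$ the phenomena of Section 5 cannot occur, see Remark 4.5.

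Local data more complicated than a cell are familiar from stratified Morse theory [8], piecewise smooth functions [1] and sparse optimization [16]. Piecewise linear Morse theory, including undecidability questions, is treated in [9]. New here are the Morse theory of generic problems (1.1) for arbitrary $n$, the identification of its local data with $\Lambda^-(z)$, and their realization at strongly stable points.

For $(z,\lambda)\in\Sigma$ we use the index sets of [6],

$$\theta=\{j:G_j(x)=0\},\quad \eta=\{i:g_i(z)<0\},\quad \mu=\{i:g_i(z)=\lambda_i=0\},\quad \nu=\{i:\lambda_i>0\},$$

and put $I=\mu\cup\nu$. Further, $\pi(z,\lambda)=z$ and $\Sigma^c=\{(z,\lambda)\in\Sigma:F(z)\le c\}$. Under (A1), we have $M=\pi(\Sigma)$ and the multipliers are locally bounded. So $\Lambda(z)$ is a polytope, and (A2) makes $\Sigma^c$ compact.

Homotopy equivalence is denoted by $\simeq$ and the join by $*$. We agree that $S^{-1}=\emptyset$, that $\emptyset*B=B$, and that the cone over $\emptyset$ is a point. For a simplicial complex $D$, $D[W]$ is the subcomplex induced on $W$ and $|D|$ is the geometric realization. The index of a quadratic form is its number of negative squares.

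## 2 Foundations and Definitions

The *active functions* at $(z,\lambda)\in\Sigma$ are $G_\theta$, $g_I$, $\lambda_{\eta\cup\mu}$ and $\mathcal L$. MPEC-LICQ means that their gradients are linearly independent. If it holds on $\Sigma$, the points with given index sets form a manifold, called a *stratum*. Its tangent space $T$ is the common kernel of these gradients. Let

$$\mathbb L=F+\alpha^\top G+\beta^\top g+\gamma^\top\mathcal L,\qquad \zeta_i=\nabla_yg_i(z)\gamma .$$

**Definition 2.1.** A pair $(z,\lambda)\in\Sigma$ is *critical* for a function $h$ if $\nabla h$ lies in the span of the gradients of the active functions. If no function is named, $h=F$ is meant. In that case, criticality says that there are $\alpha$ supported in $\theta$, $\beta$ supported in $I$, and $\gamma$ with

$$\nabla_z\mathbb L=0,\qquad \zeta_\nu=0.\tag{2.1}$$

Suppose that also $\alpha\ge0$. The pair is

* *S-stationary* if $\beta_i,\zeta_i\ge0$ for all $i\in\mu$;
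* *M-stationary* if, for all $i\in\mu$, either $\beta_i,\zeta_i>0$ or $\beta_i\zeta_i=0$;
* *C-stationary* if $\beta_i\zeta_i\ge0$ for all $i\in\mu$.

A point $z$ has one of these properties if $(z,\lambda)$ has it for some $\lambda$.

The next notion is Kojima's [15], in the form of [6, Definition 4.1]. For perturbed data, stationarity always refers to the perturbed system (1.2).

**Definition 2.2.** An S-stationary point $\bar z$ is *strongly stable* if there is $r>0$ with the following property. For each $\varepsilon\in(0,r]$ there is $\delta>0$ such that all $C^2$-data within $C^2$-distance $\delta$ of $(F,f,G,g)$ on the ball $U_r(\bar z)$ have exactly one S-stationary point in $U_r(\bar z)$, and this point lies in $U_\varepsilon(\bar z)$. The definition for M-stationary points is analogous.

We use three standard facts.

* **(T1)** If $0$ is a regular value of a smooth map $H(\xi,\omega)$, then it is a regular value of $H(\cdot,\omega)$ for almost every $\omega$ [10, Chapter 2, §3].
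* **(T2)** A finite union of compact convex sets in $\mathbb R^N$ is homotopy equivalent to the nerve of the family [3].
* **(T3)** A compact, locally contractible subset of $\mathbb R^N$ is a retract of a neighborhood [11, Theorem A.7].

**Definition 2.3.** A *conical chart* of $X\subseteq\mathbb R^N$ at $a\in X$ consists of smooth coordinates $(t,w,w')$ centered at $a$, where $t\in\mathbb R^W$, and a simplicial complex $D\subseteq 2^W$, such that locally

$$X=\{t\ge0,\ \operatorname{supp}t\in D,\ w'=0\}.$$

Its strata are the subsets of $X$ on which $\operatorname{supp}t$ is constant.

Under MPEC-LICQ, $\Sigma$ has a conical chart at each point, namely

$$t=(-G_\theta,-g_\mu,\lambda_\mu),\qquad w'=(g_\nu,\lambda_\eta,\mathcal L).\tag{2.2}$$

Here $W$ consists of $\theta$ and two copies $i,i'$ of each $i\in\mu$. The faces of $D$ are the sets which contain no pair $\{i,i'\}$. At a critical pair, (2.1) gives $\nabla_wF=0$ and $\nabla_tF=(\alpha_\theta,\beta_\mu,\zeta_\mu)$. Moreover, $\nabla^2_{ww}F$ represents the restriction of $\nabla^2_{(z,\lambda)}\mathbb L$ to $T$.

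The following lemma adapts Milnor's proof of the cell-attachment theorem [17, Theorem 3.2].

**Lemma 2.4.** *Consider a conical chart of $X$ at $a$ and a smooth function $h$ with $h(a)=c$. Suppose that at $a$ we have $\nabla_wh=0$, that $\nabla^2_{ww}h$ is nonsingular with index $q$, and that $\partial h/\partial t_i\ne0$ for all $i\in W$. Put*

$$W^-=\{i:\partial h/\partial t_i(a)<0\},\qquad B=S^{q-1}*|D[W^-]|.$$

*After shrinking the chart, $a$ is the only critical point of $h$ on its strata. For every small $\varepsilon>0$ there is a smooth function $\tilde h$, which agrees with $h$ on $X$ outside a compact subset of the chart, such that:*

1. *$X\cap\{\tilde h\le c+\varepsilon\}=X\cap\{h\le c+\varepsilon\}$;*
2. *$a$ is the only critical point of $\tilde h$ on the strata of the chart, and $\tilde h(a)<c-\varepsilon$;*
3. *$X\cap\{\tilde h\le c-\varepsilon\}$ has $(X\cap\{h\le c-\varepsilon\})\cup E$ as a strong deformation retract, where $E$ is a cone whose base $E\cap\{h\le c-\varepsilon\}$ is homeomorphic to $B$.*

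*Proof.* We work on $w'=0$. The Morse lemma with parameters [12, Lemma C.6.1] changes $w$ so that

$$h=h_0(t)+|w_+|^2-|w_-|^2,\qquad w_-\in\mathbb R^q,\qquad \nabla h_0(0)=\nabla_th(a).$$

Write $h_0(t)=c+\sum_it_ib_i(t)$ with smooth $b_i$. Since $b_i(0)\neq0$, we may replace $t_i$ by $t_i|b_i(t)|$. These changes preserve the strata and give $h=c+P-N$ with

$$P=\sum_{i\notin W^-}t_i+|w_+|^2,\qquad N=\sum_{i\in W^-}t_i+|w_-|^2 .$$

Choose $\varepsilon$ so small that the compact set $Z=\{t\ge0,\ N+2P\le2\varepsilon\}$ lies in the chart. Take a smooth $\rho$ with $\rho(0)>\varepsilon$, $-1<\rho'\le0$ and $\rho=0$ on $[2\varepsilon,\infty)$. Put $\tilde h=h-\chi\,\rho(N+2P)$, where $\chi$ is a cutoff function supported in the chart and equal to $1$ near $Z$.

On $Z$ we have $\tilde h\le h\le c+P\le c+\varepsilon$, which proves 1. Along a stratum,

$$d\tilde h=(1-2\rho')\,dP-(1+\rho')\,dN .$$

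Both factors in parentheses are positive, and $P$ and $N$ depend on disjoint sets of variables. So this form vanishes only at $a$. This proves 2, and the same argument applies to $h$.

Let $E=X\cap\{P=0,\ N\le\varepsilon\}$. It is a cone over $X\cap\{P=0,\ N=\varepsilon\}\cong B$, and $\tilde h\le c-\rho(0)<c-\varepsilon$ on $E$. Every point of $X$ with $\tilde h\le c-\varepsilon<h$ lies in $Z$. At such a point, multiply the $t_i$ with $i\notin W^-$ by $\tau$, and $w_+$ by $\sqrt\tau$, while $\tau$ decreases from $1$ to $\max\{0,N-\varepsilon\}/P$. Points with $P=0$ or $h\le c-\varepsilon$ stay fixed. This deformation is continuous, remains in $X$, does not increase $\tilde h$, and ends in $E\cup\{h\le c-\varepsilon\}$. □

## 3 Generic Stationary Points

**Definition 3.1.** Problem (1.1) is *regular* if the following conditions hold.

* **(R1)** MPEC-LICQ holds at every point of $\Sigma$.
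* **(R2)** At every critical pair $(z,\lambda)$, we have $\alpha_j\ne0$ for $j\in\theta$, and the pair is of one of two types.
  * *Type I:* $\gamma\ne0$; $\beta_i\zeta_i\neq0$ for $i\in\mu$; and $\nabla^2_{(z,\lambda)}\mathbb L$ is nondegenerate on $T$.
  * *Type II:* $\gamma=0$; $\beta_i\ne0$ for $i\in I$; $\nabla^2_{z}\mathbb L$ is nondegenerate on $T_0=\ker\nabla_zG_\theta\cap\ker\nabla_zg_I$; and for every $\lambda'\in\Lambda(z)$ the vectors $\nabla_yg_i(z)$, $i\in\operatorname{supp}\lambda'$, span $\mathbb R^m$.
* **(R3)** If two different critical pairs have the same objective value, then they have the same $z$ and both are of type II.

By (R3), the type depends only on $z$. Over a point of type I there is exactly one critical pair. Over a point of type II every $\lambda\in\Lambda(z)$ gives a critical pair, always with the same multipliers $(\alpha,\beta,0)$.

For $\omega=(u,u',b,a,e)$ consider the data

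$$F+u^\top z,\qquad G+u',\qquad f+b^\top y,\qquad g_i+a_i^\top y+e_i\quad(i=1,\dots,p).\tag{3.1}$$

These perturbations preserve convexity and linearity of the lower level.

**Theorem 3.2.** *For almost every $\omega$, the problem with the data (3.1) is regular.*

*Proof.* There are finitely many choices of $\theta$ and $\nu\subseteq I$, so we fix one. The components of $\alpha,\beta,\lambda$ outside $\theta,I,\nu$, respectively, are set to zero.

The map $(z,\lambda_\nu,\omega)\mapsto(G_\theta,g_I,\mathcal L)$ is a submersion because of the parameters $u',e,b$. So (T1) yields (R1).

Critical pairs with $\gamma\ne0$ and with $\gamma=0$ give zeros of the square systems

$$\begin{aligned}H_1(z,\lambda_\nu,\alpha_\theta,\beta_I,\gamma)&=(\nabla_z\mathbb L,\ \zeta_\nu,\ G_\theta,\ g_I,\ \mathcal L)\qquad(\gamma\neq0),\\ H_0(z,\alpha_\theta,\beta_I)&=(\nabla_z(F+\alpha^\top G+\beta^\top g),\ G_\theta,\ g_I),\end{aligned}$$

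respectively. The derivative of $H_1$ with respect to $\omega$ is onto. Indeed, $a_i$ controls $\zeta_i$ because $\gamma\ne0$. Next, $(u',e,b)$ controls $(G_\theta,g_I,\mathcal L)$ without affecting $\zeta$. Finally, $u$ affects only $\nabla_z\mathbb L$. In the same way, the derivative of $H_0$ with respect to $(u,u',e)$ is onto. By (T1), for almost every $\omega$ all zeros of $H_1$ and $H_0$ have nonsingular Jacobians. These Jacobians are bordered Hessians, so the two nondegeneracy conditions in (R2) follow.

Now append to $H_1$ or $H_0$ one equation $\alpha_j=0$ with $j\in\theta$, or $\beta_i=0$ with $i\in I$. Alternatively, append to $H_1$ an equation $\zeta_i=0$ with $i\in I\setminus\nu$. The enlarged map is still a submersion in the unknowns and $\omega$, and it has more equations than unknowns. So it has no zero for almost every $\omega$.

If the spanning condition of type II fails, then $\mathcal L(z,\lambda)=0$ for some $\lambda$, not necessarily nonnegative, supported in a set $J$ with $|J|<m$. The system $(H_0,\mathcal L)=0$ in the unknowns $(z,\alpha_\theta,\beta_I,\lambda_J)$ is overdetermined, and it is a submersion because of $(u,u',e,b)$. It has no solution for almost every $\omega$. This proves (R2).

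It remains to show (R3). By the implicit function theorem, the nonsingular zeros of all systems $H_1$, $H_0$ lie on countably many smooth branches, each parametrized by an open set of vectors $\omega$. Along a branch, the objective value $\phi(\omega)$ equals $\mathbb L$, and $\mathbb L$ is stationary in the unknowns. Therefore

$$\nabla_u\phi=z,\qquad \nabla_e\phi=\beta,\qquad \nabla_b\phi=\gamma,\qquad \nabla_{a_i}\phi=\beta_iy+\lambda_i\gamma ,$$

with $\gamma=0$ on the branches of $H_0$. For two branches, the set $\{\phi=\phi',\ \nabla\phi\ne\nabla\phi'\}$ is a hypersurface and has measure zero. Outside countably many such sets, equal values thus imply $z=z'$, $\gamma=\gamma'$ and $(\lambda_i-\lambda_i')\gamma=0$ for all $i$. Hence the two pairs coincide unless $\gamma=\gamma'=0$. □

**Remark 3.3.** Suppose that $\{x:\max_jG_j(x)\le\delta\}$ is compact for some $\delta>0$. Suppose also that, whenever $G(x)\le0$, the follower's feasible set is bounded and has a Slater point. Then (A1) and (A2) hold for all small $\omega$. Indeed, negativity of $\max_ig_i$ at a Slater point and its positivity on a large sphere both persist under small changes of $(x,\omega)$. By convexity, the follower's feasible set stays inside that sphere.

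For the rest of this section, the problem is regular and satisfies (A1). At a point $\bar z$ of type II we put

$$\Delta=\{S\subseteq I:\ \lambda_S=0\text{ for some }\lambda\in\Lambda(\bar z)\},\qquad I^-=\{i\in I:\beta_i<0\}.$$

The set system $\Delta$ is a simplicial complex. It is the nerve of the faces $\{\lambda\in\Lambda(\bar z):\lambda_i=0\}$, $i\in I$.

**Lemma 3.4.** *Let $\bar z$ be of type II and put $\bar A=\nabla_yg_I(\bar z)$, $\bar b=-\nabla_yf(\bar z)$. For $(A,b)$ close to $(\bar A,\bar b)$, the set $\Pi=\{\lambda\in\mathbb R^I_+:A^\top\lambda=b\}$ has these properties:*

1. *for each $\lambda\in\Pi$, the rows of $A$ indexed by $\operatorname{supp}\lambda$ span $\mathbb R^m$;*
2. *$S\in\Delta$ if and only if $\lambda_S=0$ for some $\lambda\in\Pi$;*
3. *$\Pi$ contains a strictly positive vector.*

*Moreover, $M$ has a conical chart at $\bar z$ with $t=(-G_\theta,-g_I)$ and $D=2^\theta*\Delta$. If $z$ lies in this chart and $(z,\lambda)$ is critical for a function $h(z)$, then $z$ is a critical point of $h$ on its stratum of the chart.*

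*Proof.* By (A1), $\bar Ad<0$ for some $d$. Hence the sets $\Pi$ are uniformly bounded, and their limit points as $(A,b)\to(\bar A,\bar b)$ belong to $\Lambda(\bar z)$. So, for $(A,b)$ close enough, the support of every $\lambda\in\Pi$ contains the support of some element of $\Lambda(\bar z)$. This gives 1 and the "if" part of 2.

Conversely, let $J$ be one of the finitely many supports of elements of $\Lambda(\bar z)$. Since $\bar A_J$ has rank $m$, the set $\Pi$ also contains an element with support $J$. This completes 2. Making its other components slightly positive and correcting the components in $J$ proves 3.

Now take $A=\nabla_yg_I(z)$ and $b=-\nabla_yf(z)$ for $z$ near $\bar z$. Such a $z$ belongs to $M$ exactly if $G_\theta\le0$, $g_I\le0$, and some $\lambda\in\Pi$ vanishes on $\{i\in I:g_i(z)<0\}$. By 2, the last condition says that this index set lies in $\Delta$. The gradients of $G_\theta$ and $g_I$ are independent by (R1), so we obtain the chart.

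Finally, let $(z,\lambda)$ be critical for $h(z)$. The condition $\zeta_\nu=0$ and property 1 force $\gamma=0$. Thus $\nabla h(z)$ is a combination of the gradients of those $G_j$ and $g_i$ which vanish at $z$. □

**Lemma 3.5.** *Let $z$ be a critical point and $\kappa=\dim\Lambda(z)$.*

1. *If $z$ is S-stationary of type I, then $\Lambda^-(z)\simeq S^{\kappa-1}$, and the index $\hat q$ of $\nabla^2_{(z,\lambda)}\mathbb L$ on $T$ is at least $\kappa$.*
2. *If $z$ is of type II, it is S-stationary exactly if $\alpha_\theta>0$. In this case*
$$\Lambda^-(z)=\bigcup_{i\in I^-}\{\lambda\in\Lambda(z):\lambda_i=0\}\simeq|\Delta[I^-]|.$$

*Proof.* 1. Let $(z,\lambda^*)$ be the only critical pair over $z$. Then $\Lambda^-(z)=\Lambda(z)\setminus\{\lambda^*\}$, and $\zeta_\mu>0$. For $\lambda\in\Lambda(z)$,

$$0=\gamma^\top(\mathcal L(z,\lambda)-\mathcal L(z,\lambda^*))=\sum_{i\in\mu}\zeta_i\lambda_i .$$

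So $\lambda_\mu=0$ on $\Lambda(z)$. Since $\lambda^*_\nu>0$, the point $\lambda^*$ lies in the relative interior of $\Lambda(z)$, which proves the first claim. The vectors $(0,\lambda-\lambda^*)$ span a $\kappa$-dimensional subspace of $T$. The Hessian vanishes on this subspace because $\mathbb L$ is affine in $\lambda$. A nondegenerate form with such a subspace has index at least $\kappa$.

2. Here $\zeta=0$. So $(z,\lambda)$ is S-stationary exactly if $\alpha_\theta>0$ and $\lambda_i>0$ for all $i\in I^-$. By Lemma 3.4, some multiplier satisfies the second condition. The homotopy equivalence is (T2). □

The *quadratic index* $q(z)$ of an S-stationary point is $\hat q-\kappa$ for type I, and the index of $\nabla^2_z\mathbb L$ on $T_0$ for type II.

## 4 Properties of the Level Sets

Deformations are easy to construct in $\Sigma$, but they do not descend to $M$, because $\pi$ collapses the polytopes $\Lambda(z)$. The next lemma connects the two spaces. It is a result of Vietoris type, compare Smale [18], and we give a direct proof.

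**Lemma 4.1.** *Assume (A1). Let $C\subseteq M$ be compact and let $\hat C=\Sigma\cap\pi^{-1}(C)$ be locally contractible. Then $\pi:\hat C\to C$ is a homotopy equivalence.*

*Proof.* The set $\hat C$ is compact. Let $|\lambda|\le R$ on $\hat C$, and let $\varrho$ retract a neighborhood onto $\hat C$, see (T3). The function

$$\psi(z,\lambda)=|\mathcal L(z,\lambda)|^2+(\lambda^\top g(z))^2$$

is convex in $\lambda$. Its zero set in the compact set $K=C\times\{\lambda\ge0:|\lambda|\le R\}$ is $\hat C$.

For $\tau>0$ and $z\in C$, let $\ell_\tau(z)$ be the unique minimizer of $\psi(z,\lambda)+\tau|\lambda|^2$ over $\lambda\ge0$. It is continuous in $(z,\tau)$. Comparison with an element of $\Lambda(z)$ gives $|\ell_\tau(z)|\le R$ and $\psi(z,\ell_\tau(z))\le\tau R^2$. By convexity, for each $(z,\lambda)\in\hat C$ the segment from $(z,\lambda)$ to $(z,\ell_\tau(z))$ lies in $K\cap\{\psi\le\tau R^2\}$. By compactness, the distance of its points from $\hat C$ tends to zero uniformly as $\tau\downarrow0$.

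So $j_\tau(z)=\varrho(z,\ell_\tau(z))$ is defined for all $\tau$ in some interval $(0,\tau_0]$. Applying $\varrho$ to the segments shows that $j_{\tau_0}\circ\pi$ is homotopic to the identity of $\hat C$. Also, $\pi\circ j_\tau$ tends uniformly to the identity of $C$ as $\tau\downarrow0$. This is a homotopy from $\pi\circ j_{\tau_0}$ to the identity. □

**Lemma 4.2.** *Assume (A1) and (R1). Let $h(z,\lambda)$ be smooth, let $\Sigma\cap\{h\le c_2\}$ be compact, and suppose that no pair critical for $h$ has its value in $[c_1,c_2]$. Then $\Sigma\cap\{h\le c_1\}$ is a strong deformation retract of $\Sigma\cap\{h\le c_2\}$. If $h$ depends only on $z$, then the maps*

$$\pi:\Sigma\cap\{h\le c_i\}\to M\cap\{h\le c_i\}\quad(i=1,2)$$

*and the inclusion $M\cap\{h\le c_1\}\subseteq M\cap\{h\le c_2\}$ are homotopy equivalences.*

*Proof.* At each point of $\Sigma\cap\{c_1\le h\le c_2\}$ we have $\nabla_wh\ne0$ in the chart (2.2). So $h$ decreases locally along a constant vector field in the $w$-directions, and this field is tangent to all strata.

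A partition of unity and a rescaling produce a compactly supported smooth field which is tangent to all strata, and along which $h$ has derivative $-1$ on $\Sigma\cap\{c_1\le h\le c_2\}$. For a trajectory, the set of times spent in $\Sigma$ is open by tangency and closed because $\Sigma$ is closed. So the flow preserves $\Sigma$ and gives the retraction.

At a point with $h=c_i$, the function $h-c_i$ can be taken as one of the coordinates $w$. Hence $\Sigma\cap\{h\le c_i\}$ is a cone in suitable coordinates around each of its points, and so it is locally contractible. Lemma 4.1 gives the assertion on $\pi$, and the assertion on the inclusion follows. □

**Theorem 4.3.** *Let (1.1) be regular and satisfy (A1) and (A2). Then each $M^c$ contains only finitely many critical points, and their values are distinct. If $[c_1,c_2]$ contains no critical value, the inclusion $M^{c_1}\subseteq M^{c_2}$ is a homotopy equivalence.*

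*Let $\bar z$ be a critical point, $c=F(\bar z)$, and let $\varepsilon>0$ be small. Then there are a compact polyhedron $B(\bar z)$, an attaching map $B(\bar z)\to M^{c-\varepsilon}$ and a homotopy equivalence*

$$M^{c-\varepsilon}\cup\operatorname{cone}B(\bar z)\longrightarrow M^{c+\varepsilon}$$

*which is the identity on $M^{c-\varepsilon}$. The polyhedron is as follows.*

1. *If $\bar z$ is S-stationary, then $B(\bar z)\simeq S^{q(\bar z)-1}*\Lambda^-(\bar z)$.*
2. *If $\bar z$ is C-stationary but not S-stationary, then it is of type I, and $B(\bar z)$ is a sphere of dimension $\hat q+|\{i\in\mu:\beta_i<0\}|-1$. Here $\hat q$ is the index of $\nabla^2_{(z,\lambda)}\mathbb L$ on $T$.*
3. *Otherwise $B(\bar z)$ is contractible, and the inclusion $M^{c-\varepsilon}\subseteq M^{c+\varepsilon}$ is a homotopy equivalence.*

*Proof.* By (R2), Lemma 2.4 applies to $F$ in the chart (2.2) of $\Sigma$ at a pair of type I. It also applies to $F$ in the chart of $M$ from Lemma 3.4 at a point of type II, where $\nabla_tF=(\alpha_\theta,\beta_I)$.

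In a chart (2.2), all critical pairs satisfy $\nabla_wF=0$. So a limit of critical pairs is critical. Pairs of type I are isolated by Lemma 2.4. By Lemmas 2.4 and 3.4, all critical pairs near a pair of type II have the same $z$. Compactness of $\Sigma^c$ now gives finiteness. The values are distinct by (R3), and the assertion on $[c_1,c_2]$ is Lemma 4.2.

Choose $\varepsilon$ as in Lemma 2.4 and so small that $c$ is the only critical value in $[c-\varepsilon,c+\varepsilon]$.

*Type I.* Let $\tilde F$ and $E$ be given by Lemma 2.4 for $X=\Sigma$. By (R3) and part 2 of that lemma, $\tilde F$ has no critical value in $[c-\varepsilon,c+\varepsilon]$. Lemma 4.2 and parts 1 and 3 of Lemma 2.4 show that the inclusion $\Sigma^{c-\varepsilon}\cup E\subseteq\Sigma^{c+\varepsilon}$ is a homotopy equivalence.

Attach $E$ to $M^{c-\varepsilon}$ by applying $\pi$ to its base. The map $\pi:\Sigma^{c+\varepsilon}\to M^{c+\varepsilon}$, restricted to $\Sigma^{c-\varepsilon}\cup E$, factors as

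$$\Sigma^{c-\varepsilon}\cup E\longrightarrow M^{c-\varepsilon}\cup_\pi E\longrightarrow M^{c+\varepsilon}.$$

By Lemma 4.2, $\pi$ is a homotopy equivalence at both levels $c\pm\varepsilon$. Hence the composition is a homotopy equivalence. So is the first map, by the gluing lemma for adjunction spaces. Therefore the second map is one as well.

The base of $E$ is $B(\bar z)=S^{\hat q-1}*|D[W^-]|$. The complex $D[W^-]$ is the join of the following factors: a point for each $j\in\theta$ with $\alpha_j<0$, a point for each $i\in\mu$ with $\beta_i\zeta_i<0$, and $S^0$ for each $i\in\mu$ with $\beta_i,\zeta_i<0$. It is a cone unless $\bar z$ is C-stationary, and in that case $B(\bar z)$ is the sphere in assertion 2. If $\bar z$ is S-stationary, Lemma 3.5 gives

$$B(\bar z)=S^{\hat q-1}\cong S^{q(\bar z)-1}*S^{\kappa-1}\simeq S^{q(\bar z)-1}*\Lambda^-(\bar z).$$

*Type II.* Now let $\tilde F$ and $E$ be given by Lemma 2.4 for $X=M$, so that $\tilde F$ depends only on $z$. By Lemma 3.4, a pair over the chart which is critical for $\tilde F$ lies over $\bar z$, where $\tilde F<c-\varepsilon$. The other pairs critical for $\tilde F$ are critical for $F$ and have values outside $[c-\varepsilon,c+\varepsilon]$. By Lemmas 4.2 and 2.4, both inclusions in

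$$M^{c-\varepsilon}\cup E\subseteq M\cap\{\tilde F\le c-\varepsilon\}\subseteq M^{c+\varepsilon}$$

are homotopy equivalences.

If some $\alpha_j$ is negative, then $\bar z$ is not C-stationary and $D[W^-]$ is a cone. Otherwise $\bar z$ is S-stationary and $D[W^-]=\Delta[I^-]$. Lemma 3.5 then gives assertion 1.

Finally, attaching the cone over a contractible polyhedron does not change the homotopy type. □

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, an S-stationary point $z$ with value $c$ satisfies*

$$H_j(M^{c+\varepsilon},M^{c-\varepsilon})\cong\tilde H_{j-q(z)-1}(\Lambda^-(z))\qquad\text{for all }j,$$

*where $\tilde H_{-1}(\emptyset)$ is the coefficient ring. If $M$ is compact, then over any field*

$$\dim H_j(M)\le\sum_{z\ \mathrm{critical}}\dim\tilde H_{j-1}(B(z)).$$

*Proof.* The relative homology is that of $(\operatorname{cone}B(z),B(z))$, and the join with $S^{q-1}$ shifts reduced homology by $q$. The inequality follows from the exact sequences of consecutive level sets. □

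**Remark 4.5.** At a point of type II we have $\dim\Lambda(z)=|I|-m\le n$, by Lemma 3.4 and (R1). If $\dim\Lambda(z)\le1$, then $\Lambda^-(z)$ consists of at most two points. Therefore, if $n=1$ or if all multipliers are unique, every $B(z)$ is contractible or homotopy equivalent to a sphere. In these cases each relevant point has an ordinary Morse index.

## 5 Strongly Stable S-Stationary Points without an Index

At a point of type II with $\dim\Lambda(z)\ge1$, the critical pairs of (1.2) are not isolated. Nevertheless, the point is stable in the variables $z$ used in Definition 2.2.

**Theorem 5.1.** *Let $\bar z$ be an S-stationary point of type II of a regular problem satisfying (A1). Then $\bar z$ is strongly stable, both as an S-stationary and as an M-stationary point. For small perturbations, the perturbed point has the same quadratic index, and its set $\Lambda^-$ is homotopy equivalent to $\Lambda^-(\bar z)$.*

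*Proof.* Let $\theta,I,\bar\alpha,\bar\beta$ belong to $\bar z$. The map $H_0$ from the proof of Theorem 3.2 has a nonsingular Jacobian at $(\bar z,\bar\alpha_\theta,\bar\beta_I)$. A $C^2$-small change of the data gives a $C^1$-small change $\tilde H_0$ of $H_0$. So there is a fixed convex neighborhood $O$ of this point in which $\tilde H_0$ has exactly one zero $(\tilde z,\tilde\alpha,\tilde\beta)$, and this zero tends to $(\bar z,\bar\alpha_\theta,\bar\beta_I)$ as $\delta\to0$. We take $O$ so small that no component of $(\alpha_\theta,\beta_I)$ vanishes on it.

Choose $r$ and $\delta$ small, and let $(z,\lambda)$ be a critical pair of the perturbed problem with $z\in U_r(\bar z)$. Only constraints from $\theta$ and $I$ can be active at $z$. Part 1 of Lemma 3.4 forces $\gamma=0$. By the linear independence of the gradients of $G_\theta$ and $g_I$, the multipliers $(\alpha,\beta)$ are close to $(\bar\alpha,\bar\beta)$, so $(z,\alpha_\theta,\beta_I)\in O$. In particular, all these multipliers are nonzero, and all constraints from $\theta$ and $I$ are active. Hence $(z,\alpha_\theta,\beta_I)$ is a zero of $\tilde H_0$, and $z=\tilde z$.

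Conversely, part 3 of Lemma 3.4 provides a lower level multiplier at $\tilde z$ with $\mu=\emptyset$. Since $\tilde\alpha_\theta>0$, the point $\tilde z$ is S-stationary and therefore M-stationary. The index of the nondegenerate Hessian and the set $I^-$ are unchanged by continuity. The complex $\Delta$ is unchanged by part 2 of Lemma 3.4. The argument for part 2 of Lemma 3.5 finishes the proof. □

No corresponding claim is made for points of type I.

We now show that every finite homotopy type occurs. Realizing a complex as an induced subcomplex of the boundary of a polytope is a known device, see for instance Bosio and Meersseman [4]. We let the follower compute the gauge function of that polytope.

**Theorem 5.2.** *From a nonempty finite simplicial complex $\Gamma$ of dimension at most $d$, one can compute a problem (1.1) with rational data, $n=2d+2$, no upper level constraints, a linear lower level and a strongly convex quadratic $F$, which has the following properties.*

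1. *The problem is regular and satisfies (A1) and (A2).*
2. *Its critical points correspond bijectively to the faces of $\Gamma$, including the empty face. All of them are strongly stable S-stationary points of type II.*
3. *The origin is the only critical point with value in $[-1,1]$. It satisfies $q(0)=0$ and $\Lambda^-(0)\simeq|\Gamma|$.*
4. *$M^{1}$ is contractible and $M^{-1}\simeq|\Gamma|$.*

*Proof.* *The polytope.* Let $\Gamma$ have the vertices $1,\dots,\ell$. Start with a rational cyclic polytope in $\mathbb R^n$ which has at least $\max\{\ell,n+1\}$ vertices, translated so that $0$ is an interior point. It is simplicial, and any $d+1$ of its vertices form a face [21]. So $\Gamma$ is a subcomplex of its boundary complex.

Suppose that some boundary face $\sigma\subseteq\{1,\dots,\ell\}$ does not belong to $\Gamma$. Then $\dim\sigma\ge1$. Add a new vertex at $1+\varepsilon$ times the barycenter of $\sigma$, with a small rational $\varepsilon>0$. This subdivides the boundary complex stellarly at $\sigma$ [7]. It removes exactly the faces containing $\sigma$, none of which belongs to $\Gamma$, and all new faces contain the new vertex.

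After finitely many such steps we obtain a simplicial polytope $Q$ with rational vertices $v_1,\dots,v_p$ and $0\in\operatorname{int}Q$. Its boundary complex $\partial Q$ induces $\Gamma$ on $\{1,\dots,\ell\}$.

*The problem.* Let $V$ be the matrix with columns $v_i$, and put $m=p-n$. Choose a rational right inverse $R$ of $V$, and a rational matrix $C$ whose columns form a basis of $\ker V$. Then $s=Rx+Cy$ is a linear isomorphism of $\mathbb R^{n+m}$ onto $\mathbb R^p$. Put

$$f=\sum_is_i,\qquad g=-s,\qquad F=\sum_i\big(\beta_is_i+\tfrac12s_i^2\big),\qquad \beta_i=\begin{cases}-2^i,&i\le\ell,\\ 1,&i>\ell.\end{cases}\tag{5.1}$$

Since $0\in\operatorname{int}Q$, the kernel of $V$ contains a strictly positive vector. This gives (A1).

We have $\mathcal L=C^\top(\mathbf 1-\lambda)$. So the nonnegative solutions of $\mathcal L=0$ are the vectors with $\lambda_i=1-u^\top v_i$, where $u$ ranges over the polar of $Q$. The zero sets of these vectors are exactly the faces of $\partial Q$. Consequently

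$$M=\{s\ge0:\ \operatorname{supp}s\in\partial Q\},\qquad \Delta=\partial Q\ \text{ at the origin}.$$

As $M$ is closed and $F$ is coercive, (A2) holds.

*Regularity.* For such a $\lambda$, the rows of $C$ indexed by $\operatorname{supp}\lambda$ span $\mathbb R^m$. Otherwise a nonzero vector $Cy\in\ker V$ would be supported on a face of $\partial Q$. This is impossible, since the vertices of such a face are linearly independent. Together with the independence of the gradients of the $g_i$, the spanning property gives (R1). It also shows that $\gamma=0$ at every critical pair.

Hence $s\in M$ is critical exactly if $s_i=-\beta_i$ for all $i\in\operatorname{supp}s$. The supports which occur are the faces $\sigma$ of $\partial Q$ contained in $\{1,\dots,\ell\}$, that is, the faces of $\Gamma$. The multiplier of an active constraint $g_i$ is the nonzero number $\beta_i$ from (5.1), and $\nabla^2F$ is positive definite. The critical values $-\frac12\sum_{i\in\sigma}4^i$ are distinct, and all except $0$ are at most $-2$. This proves (R2) and (R3).

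Assertions 2 and 3 now follow from Lemma 3.5 and Theorem 5.1, because $\Delta[I^-]=\Gamma$ at the origin.

*The level sets.* The set $M$ is a cone, $F$ is convex and $F(0)=0$. So $M^1$ is star-shaped. The set $M^{-1}$ is the union of the compact convex sets

$$\{s\ge0:\ \operatorname{supp}s\subseteq\sigma,\ F\le-1\},\qquad\sigma\in\partial Q .$$

A subfamily has a common point exactly if the corresponding faces share a vertex $i\le\ell$. The simplices $\sigma\cap\{1,\dots,\ell\}$ cover $|\Gamma|$ and have the same intersection pattern. By (T2), $M^{-1}\simeq|\Gamma|$. □

By Theorem 5.1, the homotopy type of $\Lambda^-$ survives all $C^2$-small perturbations of (5.1). In particular, it also occurs for followers with strongly convex objective functions. Since $\Gamma$ is arbitrary, the groups in Corollary 4.4 can be nonzero in several degrees and can contain torsion.

**Example 5.3.** Let $Q$ be a convex $2\ell$-gon around the origin, $\ell\ge3$, and let $\Gamma$ consist of every second vertex. In (5.1) we have $n=2$. The set $\Lambda(0)$ is a $2\ell$-gon, and S-stationarity fails precisely on every second edge.

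The problem has exactly $\ell+1$ critical points, all strongly stable. The $\ell$ points belonging to the vertices of $\Gamma$ are local minimizers. The origin alone joins the $\ell$ components of $M^{-1}$. In a theory where each stationary point attaches one cell, this would need at least $\ell-1$ saddle points.

For nondegenerate programs with complementarity constraints, the signs of the multipliers decide whether a critical point changes the level sets [13]. For bilevel programs, no computable criterion does so.

**Corollary 5.4.** *Consider the regular problems (1.1) with (A1), (A2), rational data, $n=12$, arbitrary $m$ and $p$, a linear lower level and a strongly convex quadratic $F$. Suppose that the origin is a strongly stable S-stationary point and the only critical point with value in $[-1,1]$. No algorithm decides for all these problems whether $M^{-1}$ and $M^{1}$ are homotopy equivalent.*

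*Proof.* By a theorem of Novikov, no algorithm decides whether a finite simplicial complex of dimension at most $5$ is contractible; see [20, §10] and [19, Appendix]. Theorem 5.2 with $d=5$ computes from such a complex $\Gamma$ a problem of the stated class. In this problem, $M^{-1}\simeq M^1$ holds if and only if $\Gamma$ is contractible. □

We do not claim that twelve is the smallest number of leader variables for which this holds.
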